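\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\w}{\bm{w}}
\newcommand{\x}{\bm{x}}
\newcommand{\z}{\bm{z}}
\newcommand{\va}{\bm{a}}
\newcommand{\vc}{\bm{c}}
\newcommand{\vm}{\bm{m}}
\newcommand{\vn}{\bm{n}}
\newcommand{\vp}{\bm{p}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
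\newcommand{\vD}{\bm{\Delta}}
\newcommand{\vxi}{\bm{\xi}}

\title{The Anchored Perceptron:\\ One-Sided Agnostic Learning of Halfspaces within a Constant Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider \emph{one-sided agnostic learning}. Given arbitrarily labeled examples, the learner must find a halfspace through the origin that contains as few negative examples as possible. This is the computational core of conditional classification, where a predictor is judged only on the inputs it selects. For Gaussian inputs, the best known polynomial-time guarantee is error $\tilde O(\sqrt{\opt})$, although $O(\opt)$ has long been achievable for the usual two-sided error. The obstacle is that the one-sided error of a halfspace does not reflect its distance from an optimal one.

We give an algorithm that runs in time $\poly(d,1/\eps)$ and returns a halfspace with one-sided error $O(\opt)+\eps$ under the Gaussian distribution. Known cryptographic lower bounds rule out $\opt+\eps$. The algorithm achieves $\tilde O(\opt)+\eps$ under every isotropic log-concave distribution. As a consequence, general halfspaces can be properly learned to two-sided error $O(\opt)+\eps$ under every distribution whose density is at most $M$ times the Gaussian density. The time is $\poly(d,M,1/\eps)$, and the approximation factor does not depend on $M$.
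\end{abstract}

\section{Introduction}\label{sec:intro}

In many uses of a classifier, only the inputs it accepts can cause harm. A lender is exposed to the loans it grants, and a system that passes hard cases to a person is judged on the cases it keeps. Conditional classification models this by asking for a \emph{selector}: a simple, large region on which a predictor rarely errs~\cite{HJ25a}. If we call an example negative when the predictor errs on it, the task is to find a large region with few negative examples. Halfspaces through the origin are the most basic selectors, and each of them selects half of a Gaussian population. Finding the best one is known as one-sided, or positive-reliable, learning of homogeneous halfspaces~\cite{HJ26}.

The two-sided problem is much better understood. Under Gaussian and log-concave inputs, localization gives error $O(\opt)+\eps$ in polynomial time~\cite{ABL17,YZ17}. It relies on the fact that a halfspace at angle $\theta\gg\opt$ from the optimum has error $\Theta(\theta)$. Its mistakes fill a wedge, and they indicate how to rotate it. For one-sided error, the best known polynomial-time bounds are due to Huang and Juba: $\tilde O(\sqrt{\opt})$ for Gaussian inputs~\cite{HJ25a}, and $O(\opt^{1/4})$ for a broader class of well-behaved inputs~\cite{HJ25b}. They also show, under a cryptographic assumption, that error $\opt+1/\log^{1/2+c}d$ cannot be reached in polynomial time~\cite{HJ26}. This leaves open whether a constant factor is possible.

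In this work, we show that it is. The difficulty is that the negative examples form an arbitrary sub-measure of the Gaussian. They need not fill any wedge. They may crowd against the boundary of the current halfspace, or lie far out in the tails. Many unrelated halfspaces can look equally good at one resolution and differ only at a finer one. A learner therefore has to keep several candidates, and branching at each of $\log(1/\eps)$ resolutions takes quasi-polynomial time.

\paragraph{Our Results and Techniques.}
Our algorithm keeps a list of candidates, one of which is close to an optimal vector $\vu$. It combines three ideas.

First, a sub-population of Gaussian mass $\eta$ can be transported to the Gaussian at cost $O(\log(1/\eta))$. A semidefinite relaxation of this transport gives a matrix of trace $O(\log(1/\eta))$ that detects every direction in which the population is unusually wide or narrow. Searching these directions takes time $\poly(1/\eta)$.

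Second, we run a Perceptron on the negative examples that the current vector $\w$ accepts or nearly accepts, with occasional random steps drawn from that matrix. When it stops making progress, either $\vu-\w$ is nearly orthogonal to these examples, which lets us refine the list, or there are few such examples. In the latter case $\w$ is a rough solution with a margin, which we call an \emph{anchor}.

Third, a single anchor controls the size of the whole list at every resolution. Either adding a multiple of the anchor to $\vu$ gives a good solution with a margin, which the Perceptron can find, or $\vu$ is nearly orthogonal to a noticeable fraction of one fixed population. We show that only polynomially many well-separated vectors have the second property.

We obtain the following results, stated formally in Theorem~\ref{thm:main} and Corollary~\ref{cor:dominated}.
\begin{enumerate}
\item \textbf{One-Sided Learning:} In time $\poly(d,1/\eps)$ we find a homogeneous halfspace with one-sided error $O(\opt)+\eps$ for Gaussian inputs, and $\tilde O(\opt)+\eps$ for isotropic log-concave inputs.
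\item \textbf{Agnostic Learning under Unknown Selection Bias:} If the input density is at most $M$ times the Gaussian density, then in time $\poly(d,M,1/\eps)$ we find a general halfspace with two-sided error $O(\opt)+\eps$. This covers a Gaussian conditioned on any unknown event of probability $1/M$.
\end{enumerate}

\subsection{Related Literature}

Without distributional assumptions, the minimum error of a halfspace is NP-hard to approximate within any constant~\cite{ABSS97}. Constant factors for two-sided error are known for homogeneous halfspaces under log-concave inputs~\cite{ABL17}, for general halfspaces under Gaussian inputs~\cite{DKS18,DKTZ22}, and recently for general halfspaces under log-concave inputs~\cite{Zhe26}. In reliable learning~\cite{KKM12,DRZ24,DIKM26}, the benchmark accepts no negative examples and the goal is to match its coverage. Our problem fixes the coverage and allows the benchmark to err.

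The closest result to Corollary~\ref{cor:dominated} is by Diakonikolas, Kane and Ma~\cite{DKM26}. They study partial learning, in which only an arbitrary sub-population of a log-concave distribution is labeled. For halfspaces they obtain $\tilde O(\opt)+\eps$ in polynomial time, and $O(\opt)+\eps$ in time quasi-polynomial in $1/\eps$, with hypotheses built by boosting. Their distributional setting is broader than that of our corollary. For the Gaussian, we obtain a constant factor, polynomial time and a halfspace as output simultaneously.

Several ingredients have precedents. Diakonikolas, Kane and Manurangsi~\cite{DKM19} guess updates from the top eigenvectors of the second moments of margin violators. Random directions extracted from moments appear in~\cite{DKKTZ20,DRZ24}. The closest in technique is the work of Diakonikolas, Iakovidis and Ma~\cite{DIM26} on the hypercube. They show that the target has small second moment on the mistakes of a hinge-loss minimizer, and they enumerate a low-variance subspace to halve a ball around it. This gives a proper $\tilde O(\opt)$ learner in quasi-polynomial time. Our anchors remove the quasi-polynomial cost of such a recursion, and our transport matrices remove the logarithmic loss in the error. We also use moment relaxations~\cite{Las01}, the extend-and-prune pattern of list decoding~\cite{GL89}, and an argument that combines dependent random choice~\cite{FS11} with the determinant potential from linear bandits~\cite{DHK08}.

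\paragraph{Organization of the Paper.}
Section~\ref{sec:model} defines the problem and collects the tools. Section~\ref{sec:main} gives the algorithm and its analysis. Section~\ref{sec:discussion} describes extensions and limitations. The appendices prove the supporting lemmas and remove the need to know $\opt$.

\section{Model and Preliminaries}\label{sec:model}

\paragraph{One-Sided Error.}
Examples $(\x,y)\in\R^d\times\{\pm1\}$ are drawn i.i.d., with $\x\sim\mu$ and no assumption on $y$ given $\x$. Let $\nu(A)=\Pr[\x\in A,\ y=-1]$, so that $\nu\le\mu$ as measures. Define
\[
\err(\w)=\nu(\w\cdot\x\ge0),\qquad \opt=\min_{\|\w\|=1}\err(\w).
\]
For Gaussian $\mu$ and $\w\neq\bm0$, the conditional error $\Pr[y=-1\mid\w\cdot\x\ge0]$ equals $2\,\err(\w)$. We allow $\w=\bm0$ inside the algorithm. Since $\err(\bm0)=\nu(\R^d)$ is the largest possible error, an output of $\bm0$ can be replaced by any unit vector.

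The algorithm ignores positive examples. It only needs an \emph{oracle for $\nu$}, which returns a point of each set $A$ with probability $\nu(A)$, and returns nothing with the remaining probability $1-\nu(\R^d)$.

\paragraph{Distributional Assumptions.}
The marginal $\mu$ is either the standard Gaussian $\gamma$ or an unknown isotropic log-concave distribution. We use three known facts. The first two hold in both cases.
\begin{itemize}
\item[(F1)] For unit $\vv$ and $s\ge0$, we have $\mu(|\vv\cdot\x|>s)\le e^{1-s}$~\cite{LV07}.
\item[(F2)] There is an absolute constant $U_0\ge1$ such that the projection of $\mu$ onto any $k$-dimensional subspace has density at most $U_0^k$. This is immediate for $\gamma$. In general it is the slicing theorem of Klartag and Lehec~\cite{KL25}, in its equivalent form for log-concave densities.
\item[(F3)] Every distribution $\sigma$ has a coupling of $\x\sim\sigma$ and $\z\sim\gamma$ with $\E\|\x-\z\|^2\le2\,\mathrm{KL}(\sigma\|\gamma)$~\cite{Tal96}.
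\end{itemize}

\paragraph{Populations and Certificates.}
The algorithm takes a parameter $\eta\in(0,1/2]$, intended as an upper bound on $\opt$. Put $L=1+\ln(1/\eta)$ and $\Lambda=36L$, so that $e^{O(\Lambda)}=\poly(1/\eta)$. A \emph{population} is a probability measure $\sigma\le\mu/\eta$. If $\nu(S)\ge\eta$, then $\nu_S=\nu(\cdot\cap S)/\nu(S)$ is a population, and we can sample it by rejection. For $Q\succeq0$, write $\|\vv\|_Q^2=\vv^\top Q\vv$.

\begin{definition}[Certificate]
A $B$-certificate for a population $\sigma$ is a matrix $Q\succeq0$ with $\tr\,Q\le\Lambda$ such that, for all $\vv\in\R^d$,
\begin{align}
\E_\sigma(\vv\cdot\x)^2&\le B^2\big(\|\vv\|^2+\|\vv\|_Q^2\big),\label{eq:wide}\\
\|\vv\|^2&\le\|\vv\|_Q^2+B^2\big(\E_\sigma|\vv\cdot\x|\big)^2.\label{eq:narrow}
\end{align}
\end{definition}

The first absolute moment in~\eqref{eq:narrow} matters. A few distant points can hide a narrow direction from the covariance matrix, but they cannot hide it from a certificate. The next two lemmas are proved in Appendix~\ref{app:proofs}.

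\begin{lemma}[Certificates]\label{lm:cert}
Given samples from a population, a $B$-certificate can be computed in time $\poly(d/\eta)$. Here $B=12$ if $\mu=\gamma$, and $1\le B=O(L)$ if $\mu$ is isotropic log-concave.
\end{lemma}

\begin{lemma}[Nets]\label{lm:net}
Given $Q\succeq0$ with $\tr\,Q\le\Lambda$, we can list in time $\poly(d/\eta)$ a set $\cN(Q)$ of $\poly(1/\eta)$ vectors with the following property. For every $\|\vv\|\le1$, some $\vn\in\cN(Q)$ has $\|\vv-\vn\|\le1$ and $\|\vv-\vn\|_Q\le1/8$.
\end{lemma}

\paragraph{Estimates and Computation.}
We count arithmetic operations, and we solve convex programs to inverse-polynomial accuracy. The algorithm estimates $\nu$-probabilities, vectors $\int_S\x\,d\nu$, and the quantities $\E_\sigma|\vv\cdot\x|$ and $\E_\sigma(\vv\cdot\x)^2$ uniformly over unit $\vv$. Each estimate uses fresh samples and needs accuracy $(\eta/d)^{O(1)}$. By (F1), truncation, Hoeffding's inequality and a net of the sphere, $\poly(d/\eta,\ln(1/\delta_0))$ oracle calls give failure probability $\delta_0$. The other randomized routines are repeated until they also fail with probability at most $\delta_0$.

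In total there will be $\poly(1/\eta,\ln(1/\delta_0))$ calls to all of these routines. Taking $\delta_0$ to be a large constant power of $\eta$, none of them fails with probability at least $0.9$. Our lemmas are stated on this event. Formally, we analyze the process in which failed estimates and certificates are replaced by correct ones, which agrees with the real process until the first failure.

\section{The Anchored Perceptron}\label{sec:main}

In this section we present the algorithm and prove the following theorem.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ and an algorithm with the following guarantee. Given $\eps,\delta\in(0,1)$ and an oracle for any measure $\nu\le\mu$, it runs in time $\poly(d,1/\eps,\ln(1/\delta))$ and outputs a unit vector $\w$. With probability at least $1-\delta$:
\begin{enumerate}
\item If $\mu$ is the standard Gaussian, then $\err(\w)\le C\cdot\opt+\eps$.
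\item If $\mu$ is isotropic log-concave, then $\err(\w)\le C\cdot\opt\cdot\ln^{16}(e/\opt)+\eps$.
\end{enumerate}
\end{theorem}

For conditional classification with a finite family of predictors, one runs the algorithm on the mistakes of each predictor and keeps the best pair. The theorem also has a consequence for two-sided error.

\begin{corollary}\label{cor:dominated}
Let $(\x,y)$ have any distribution on $\R^d\times\{\pm1\}$ whose $\x$-marginal is at most $M\gamma$, for a given $M\geq1$. Let $\opt'$ be the least misclassification error of an affine halfspace. In time $\poly(d,M,1/\eps,\ln(1/\delta))$ we can find, with probability at least $1-\delta$, an affine halfspace with misclassification error at most $C\cdot\opt'+\eps$.
\end{corollary}

\subsection{The Surrogate-Loss Algorithm of~\cite{HJ25a}}

Huang and Juba run projected stochastic gradient descent on the loss $\int(\w\cdot\x)_+\,d\nu$ over unit vectors. This is a Perceptron-type rule that moves $\w$ away from the negative examples it accepts. To see why a square root arises, suppose the accepted negative examples fill the slab $0\le\w\cdot\x\le b$. They contribute about $b$ to the error but only about $b^2$ to the loss. The optimal vector may have loss about $\opt$, so the loss cannot distinguish it from a vector with error $\sqrt{\opt}$.

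In this situation the mistakes of $\w$ are still informative, because they are unusually concentrated in one direction. Our algorithm makes systematic use of such concentration.

\subsection{Our Anchored Variant of the Perceptron}

Fix $B$ as in Lemma~\ref{lm:cert}, and set $g_0=(C_0B)^{16}$ for a large absolute constant $C_0$. The outer layer, Algorithm~\ref{alg:outer}, maintains the list of candidates. The inner layer, Algorithm~\ref{alg:inner}, is the Perceptron. Algorithm~\ref{alg:shrink} connects the two.

\paragraph{Stopping Rule.}
The routine $\textsc{Test}(\w)$ estimates $\err(\w)$ within $\eta/2$. If the estimate is at most $(g_0+1/2)\eta$, the entire algorithm \emph{halts} and outputs $\w$. Thus any output has error at most $(g_0+1)\eta$, and any tested vector that does not cause a halt has error more than $g_0\eta$.

\paragraph{Update Region and Update Rule.}
The Perceptron uses the negative examples in the one-sided region $S=\{\x:\w\cdot\x\ge-t\}$, for a small margin $t$. Since $\w$ is tested first, $\nu(S)>g_0\eta$, and $\nu_S$ is a population. Most updates move away from the mean of these examples. This can be misleading when the few mistakes of the optimal vector lie very far out. In that case the desired correction has large $Q$-norm, and a random step with covariance $Q$ makes substantial progress with constant probability.

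\paragraph{Anchors.}
An anchor has a margin on all but $g\eta$ of the negative mass, and it badly misclassifies only $O(\eta)$ of that mass.

\begin{definition}[Anchor]
A vector $\va$ is a $g$-anchor if $\nu(\va\cdot\x\ge-1)\le g\eta$ and $\nu(\va\cdot\x>24g)\le3\eta$.
\end{definition}

The zero vector is a $(1/\eta)$-anchor. Each phase of the algorithm starts with a $g$-anchor. We will show that the phase either halts or finds a $(g/2)$-anchor.

\paragraph{Listing Narrow Directions.}
The following lemma provides the routine $\textsc{Cover}$. We prove it in the next subsection.

\begin{lemma}[Covering]\label{lm:cover}
There is an absolute constant $C_2$ and a routine $\textsc{Cover}(\sigma,\theta,s)$ with the following guarantee. For a population $\sigma$ and $\theta/s\le1/\eta$, it lists $\poly(1/\eta)$ vectors in time $\poly(d/\eta)$. Every $\vv$ with $\|\vv\|\le\theta$ and $\E_\sigma|\vv\cdot\x|\le s$ is within distance $C_2Bs$ of a listed vector.
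\end{lemma}

\begin{algorithm}[ht]
\caption{\textsc{Anchored-Perceptron}$(\eta)$}\label{alg:outer}
\begin{algorithmic}[1]
\State $\va\gets\bm0$ and $g\gets1/\eta$.
\State \textbf{Start a phase:} $\textsc{Test}(\va)$. Set $\cL\gets\{\bm0\}$ and $\theta\gets1$.\label{ln:phase}
\State Let $A=\{\x:\va\cdot\x\ge-1\}$, and compute a certificate $Q_A$ for $\nu_A$.
\For{$\lceil\log_2(50U_0/\eta^2)\rceil+1$ rounds}
\State For each $\vc\in\cL$, run $\textsc{Localize}(\vc+\theta\va,\theta,g_0)$.\label{ln:finish}
\State $\cL\gets\{\vc+\theta\vn:\vc\in\cL,\ \vn\in\cN(Q_A)\}$.\label{ln:refine}
\State For each $\vc\in\cL$, estimate $\nu_A(|\vc\cdot\x|\le26g\theta)$ within $\frac1{4g}$. Drop $\vc$ if the estimate is below $\frac1{2g}$.\label{ln:filter}
\State Replace $\cL$ by a maximal subset with pairwise distances greater than $g^4\theta$.\label{ln:thin}
\For{$i=0,1,\dots,40$}
\State $\cL\gets\bigcup_{\vc\in\cL}\textsc{Shrink}(\vc,\,g^{5-i/8}\theta,\,g)$.
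\EndFor
\State $\theta\gets\theta/2$.
\EndFor
\State Stop without output.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{\textsc{Localize}$(\vc,\theta,g)$}\label{alg:inner}
\begin{algorithmic}[1]
\State $G\gets g^{1/4}$ and $t\gets4B\theta/G$.
\For{$\lceil e^{5\Lambda}\ln(1/\delta_0)\rceil$ independent trials}
\State $\w\gets\vc$.
\For{$T=\lceil G^2\Lambda\rceil$ steps}
\State $\textsc{Test}(\w)$, and record $\w$. Let $S=\{\x:\w\cdot\x\ge-t\}$.
\State Compute a certificate $Q$ for $\nu_S$, and $Z\in[Z_0,2Z_0]$, where $Z_0=\max\{\nu(S),g\eta\}$.
\State Compute $\hat\vm$ within distance $t/\theta$ of $\vm=\frac1Z\int_S\x\,d\nu$.
\State With probability $G^{-2}$, draw $\vxi\sim N(\bm0,Q)$ and set $\w\gets\w+\frac{G\theta}{20\Lambda}\vxi$. \Comment{random step}
\State Otherwise set $\w\gets\w-\frac{t}{4B^2\Lambda}\hat\vm$. \Comment{mean step}
\EndFor
\EndFor
\State \Return all recorded vectors.
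\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{\textsc{Shrink}$(\vc,\theta,g)$}\label{alg:shrink}
\begin{algorithmic}[1]
\For{each $\w$ returned by $\textsc{Localize}(\vc,\theta,g)$, with its $t$ and $S$}
\State Estimate $\nu(S)$ and $\nu(\w\cdot\x>12gt)$ within $\eta/2$.
\If{the estimates are at most $(g/4+1/2)\eta$ and $5\eta/2$, respectively}\label{ln:check}
\State Set $\va\gets\w/t$ and $g\gets g/2$, and go to line~\ref{ln:phase} of Algorithm~\ref{alg:outer}.
\EndIf
\State Add $\w+\vv$ to the output list for each $\vv\in\textsc{Cover}(\nu_S,\theta,48t)$.
\EndFor
\State \Return the output list.
\end{algorithmic}
\end{algorithm}

\subsection{Proof of the Main Result}

We first note two invariants. If $\va$ is a $g$-anchor and $\textsc{Test}(\va)$ does not halt, then $g_0\eta<\err(\va)\le\nu(A)\le g\eta$. Hence $g_0<g\le1/\eta$ throughout the phase. Also, a vector that passes the check in line~\ref{ln:check} of \textsc{Shrink} has $\nu(S)\le(g/4+1)\eta\le g\eta/2$ and $\nu(\w\cdot\x>12gt)\le3\eta$. So $\w/t$ is a $(g/2)$-anchor, and every phase starts with a valid anchor.

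The first lemma says that the Perceptron reaches a point at which the remaining correction is nearly orthogonal to the update region.

\begin{lemma}[Localization]\label{lm:localize}
Let $g\ge g_0$. Suppose $\|\w^\circ-\vc\|\le\theta$ and $\nu(\w^\circ\cdot\x>0)\le5\eta$. Then $\textsc{Localize}(\vc,\theta,g)$ either halts or records a vector $\w$ such that $\vD=\w^\circ-\w$ satisfies
\begin{equation}\label{eq:good}
\|\vD\|\le\theta\qquad\text{and}\qquad\int_S|\vD\cdot\x|\,d\nu\le12t\max\{\nu(S),g\eta\}.
\end{equation}
\end{lemma}

\begin{proof}
It suffices to show that one trial succeeds with probability at least $e^{-5\Lambda}$. Consider a step at which $\|\vD\|\le\theta$ but the second inequality in~\eqref{eq:good} fails.

\emph{Case 1: $\|\vD\|_Q>G\theta$.} We have $\vD\cdot\vxi\ge G\theta$ with probability more than $0.15$. By Markov's inequality, $\|\vxi\|^2>20\Lambda$ with probability at most $0.05$. So with probability at least $G^{-2}/10$, the algorithm takes a random step with $\vD\cdot\vxi\ge G\theta$ and $\|\vxi\|^2\le20\Lambda$. Call such a step \emph{correct}. It decreases $\|\vD\|^2$ by at least
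\[
2\cdot\frac{G\theta}{20\Lambda}\cdot G\theta-\Big(\frac{G\theta}{20\Lambda}\Big)^2\cdot20\Lambda=\frac{G^2\theta^2}{20\Lambda}.
\]

\emph{Case 2: $\|\vD\|_Q\le G\theta$.} Here we call the mean step correct. It is taken with probability $1-G^{-2}$. Let $O=\{\x:\w^\circ\cdot\x>0\}$. On $S\setminus O$ we have $\vD\cdot\x\le t$. On $S\cap O$, Cauchy--Schwarz and~\eqref{eq:wide} give
\[
\frac1Z\int_{S\cap O}|\vD\cdot\x|\,d\nu\le\sqrt{\frac{5\eta}{Z}\cdot\frac{\nu(S)}{Z}\cdot\E_{\nu_S}(\vD\cdot\x)^2}\le\sqrt{\frac5{G^4}\cdot2B^2G^2\theta^2}\le t.
\]
Therefore
\[
\vD\cdot\vm=\frac2Z\int_S(\vD\cdot\x)_+\,d\nu-\frac1Z\int_S|\vD\cdot\x|\,d\nu\le4t-6t,
\]
and so $\vD\cdot\hat\vm\le-t$. By~\eqref{eq:wide}, $\|\hat\vm\|\le B\sqrt{1+\Lambda}+4B/G\le2B\sqrt\Lambda$. The mean step thus decreases $\|\vD\|^2$ by at least $t^2/(4B^2\Lambda)=4\theta^2/(G^2\Lambda)$.

Since $G^4\ge80$, every correct step decreases $\|\vD\|^2$ by at least $4\theta^2/(G^2\Lambda)$. A run of correct steps therefore halts or reaches~\eqref{eq:good} after at most $G^2\Lambda/4\le T-1$ steps. At most $20\Lambda/G^2$ of these are in Case~1. By induction on these two budgets, all steps up to that point are correct with probability at least
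\[
(1-G^{-2})^{T}\,(10G^2)^{-20\Lambda/G^2}\ge e^{-4\Lambda}e^{-\Lambda}.
\]
Here we used $G^2\ge20\ln(10G^2)$, which holds for large $C_0$.
\end{proof}

The lemma has two consequences. The first is that a nearby solution with a margin is enough to finish.

\begin{lemma}[Finishing]\label{lm:finish}
If $\|\w^\circ-\vc\|\le\theta$ and $\nu(\w^\circ\cdot\x>-\theta)\le5\eta$, then $\textsc{Localize}(\vc,\theta,g_0)$ halts.
\end{lemma}

\begin{proof}
Suppose it does not, and take $\w$ from Lemma~\ref{lm:localize}. Since $\w$ was tested, $\nu(S)>g_0\eta\ge10\eta$. So at least half of the mass of $S$ has $\w^\circ\cdot\x\le-\theta$, and there $\vD\cdot\x\le t-\theta\le-\theta/2$. Now~\eqref{eq:good} gives $\theta/4\le12t=48B\theta/g_0^{1/4}$. This is false for large $C_0$.
\end{proof}

From now on, $\vu$ denotes a unit vector with $\err(\vu)\le\eta$, when one exists. The second consequence is that failing to improve the anchor lets us reduce the distance to $\vu$ by a power of $g$.

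\begin{lemma}[Shrinking]\label{lm:shrink}
If $\|\vu-\vc\|\le\theta$, then $\textsc{Shrink}(\vc,\theta,g)$ halts, or starts a new phase, or returns a list with a vector within distance $\theta/g^{1/8}$ of $\vu$.
\end{lemma}

\begin{proof}
Take $\w$ from Lemma~\ref{lm:localize} with $\w^\circ=\vu$. Suppose first that $\nu(S)\le g\eta/4$. A point with $\w\cdot\x>12gt$ and $\vu\cdot\x<0$ lies in $S$ and has $|\vD\cdot\x|>12gt$. By~\eqref{eq:good} and Markov's inequality, such points have mass at most $\eta$. Hence $\nu(\w\cdot\x>12gt)\le2\eta$, the check in line~\ref{ln:check} passes, and a new phase starts.

Suppose instead that $\nu(S)>g\eta/4$. Then~\eqref{eq:good} gives $\E_{\nu_S}|\vD\cdot\x|\le48t$. By Lemma~\ref{lm:cover}, some returned vector has distance from $\vu$ at most
\[
48C_2Bt=192C_2B^2\theta/g^{1/4}\le\theta/g^{1/8},
\]
because $g^{1/8}\ge(C_0B)^2$.
\end{proof}

Each call to \textsc{Shrink} multiplies the size of the list by $\poly(1/\eta)$. The next lemma lets us undo this growth. Its bound does not depend on $d$, and the exponent does not depend on $p$.

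\begin{lemma}[Packing]\label{lm:pack}
There is an absolute constant $C_1\geq 1$ with the following property. Let $\sigma$ be a population, $p\in(0,1]$ and $s>0$. Let $W$ be a finite set of vectors with pairwise distances greater than $C_1s/p^2$, such that $\sigma(|\w\cdot\x|\le s)\ge p$ for all $\w\in W$. Then $|W|\le(\eta p)^{-C_1}$.
\end{lemma}

\begin{proof}
By scaling, assume $s=1$. Put $U=U_0\sqrt{4\pi e}$. We first show that any vectors $\w_1,\dots,\w_j$, with $H=\sum_i\w_i\w_i^\top$, satisfy
\begin{equation}\label{eq:smallball}
\mu\big(|\w_i\cdot\x|\le1\text{ for all }i\le j\big)\le U^j\det(I+H)^{-1/2}.
\end{equation}
Let $\lambda_1,\dots,\lambda_k$ be the eigenvalues of $H$ that are at least $1$, so $k\le j$. Let $x_1,\dots,x_k$ be the coordinates of $\x$ along the corresponding eigenvectors. The event implies $\sum_i\lambda_ix_i^2\le j$. By (F2), its probability is at most
\[
e^{j/2}\,\E_\mu e^{-\sum_i\lambda_ix_i^2/2}\le e^{j/2}\big(U_0\sqrt{2\pi}\big)^k\prod_{i\le k}\lambda_i^{-1/2}.
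\]
Since $\det(I+H)\le2^j\prod_{i\le k}\lambda_i$, this proves~\eqref{eq:smallball}.

Now set $R=(4U/p)^2$, $\Gamma=5R/(\eta p)^2$ and $m=\lceil\log_R\Gamma\rceil$. For $C_1\ge48U^2$, the points of $W$ are more than $3R$ apart. We show that $|W|<4\cdot2^m\Gamma/p$. Since $2^m\le R^m\le R\Gamma$ and $\eta p\le1/2$, this implies the lemma. Suppose the inequality fails.

Draw $\w_1,\w_2,\dots$ independently and uniformly from $W$. Let $K_j=I+\sum_{i\le j}\w_i\w_i^\top$ and $D_j=\sqrt{\det K_j}$. Stop as soon as $D_j\ge\Gamma$ or $j=m$. Call $\w$ \emph{fresh} at time $j$ if it lies outside the ellipsoid $E_j=\{\w:\w^\top K_j^{-1}\w\le R^2\}$. Drawing a fresh vector gives $D_{j+1}>RD_j$.

Before the process stops, most of $W$ is fresh. To see this, let $V=\mathrm{span}(\w_1,\dots,\w_j)$. The component of any point of $E_j$ orthogonal to $V$ has norm at most $R$. So the projections of the points of $W\cap E_j$ onto $V$ are more than $2R$ apart. The balls of radius $R$ in $V$ around these projections are disjoint, and they lie in $2E_j\cap V$ because $K_j\succeq I$. Comparing volumes gives
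\[
|W\cap E_j|\le2^{\dim V}D_j\le2^m\Gamma\le p|W|/4.
\]

Let $X$ be the set of $\x$ such that $|\w\cdot\x|\le1$ for at least a $p/2$ fraction of $W$. By averaging, $\sigma(X)\ge p/2$, and so $\mu(X)\ge\eta p/2$. Define a random set $Y$ as follows. If the process stops at time $j$ with $D_j\ge\Gamma$, let $Y=\{\x:|\w_i\cdot\x|\le1\text{ for all }i\le j\}$. Otherwise let $Y=\emptyset$. By~\eqref{eq:smallball}, we always have $\mu(Y)\le U^m/\Gamma$.

Fix $\x\in X$. Given the past, each draw is fresh and satisfies $|\w\cdot\x|\le1$ with probability at least $p/4$. If this happens at every draw, then $D_j$ reaches $\Gamma$ by time $m$, and $\x\in Y$. Hence $\Pr[\x\in Y]\ge(p/4)^m$. Integrating over $X$ gives $(\eta p/2)(p/4)^m\le U^m/\Gamma$. That is,
\[
\frac{\eta p}2\le\frac{R^{m/2}}\Gamma\le\sqrt{\frac R\Gamma}=\frac{\eta p}{\sqrt5},
\]
a contradiction.
\end{proof}

Together with certificates, the packing bound gives the routine \textsc{Cover}.

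\begin{proof}[Proof of Lemma~\ref{lm:cover}]
Assume $s=1$, so $\theta\le1/\eta$. Write $e(\vv)=\E_\sigma|\vv\cdot\x|$, and let $\hat e$ be an empirical version with $|\hat e(\vv)-e(\vv)|\le\eta\|\vv\|$ for all $\vv$. The convex set $K=\{\vv:\|\vv\|\le\theta,\ \hat e(\vv)\le2\}$ contains every vector we must cover, and $e\le3$ on $K$. Compute a certificate $Q$ for $\sigma$. By~\eqref{eq:narrow},
\begin{equation}\label{eq:fiber}
\|\vv-\vv'\|^2\le\|\vv-\vv'\|_Q^2+36B^2\qquad\text{for all }\vv,\vv'\in K.
\end{equation}

Let $C_2=144C_1$. We maintain a finite set $F\subseteq K$ such that every point of $K$ is within distance $r$ of $F$. Initially $F=\{\bm0\}$ and $r=\theta$. While $r>C_2B$, we halve $r$ as follows. For each $\vc\in F$ and $\vn\in\cN(Q)$, compute a point $\vp\in K$ that minimizes $\|\vp-\vc-r\vn\|_Q$ up to an additive $r/56$. Replace $F$ by a maximal subset of these points with pairwise distances greater than $r/6$.

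To check the invariant, let $\vv\in K$, and choose $\vc$ in the old set with $\|\vv-\vc\|\le r$. By Lemma~\ref{lm:net}, some $\vn$ has $\|\vv-\vc-r\vn\|_Q\le r/8$. The corresponding $\vp$ has $\|\vp-\vv\|_Q\le15r/56$. Since $r>31B$, inequality~\eqref{eq:fiber} gives $\|\vp-\vv\|\le r/3$. So $\vv$ is within $r/2$ of the new set.

Every $\vv\in K$ has $\sigma(|\vv\cdot\x|\le6)\ge1/2$, and $r/6>24C_1$. By Lemma~\ref{lm:pack}, the new set has size $\poly(1/\eta)$. There are $O(L)$ iterations, and we output the final $F$.
\end{proof}

We can now explain the role of the anchor. Unless the algorithm is about to halt, $\vu$ satisfies the hypothesis of Lemma~\ref{lm:pack} for the fixed population $\nu_A$, at whichever resolution we have reached.

\begin{lemma}[Pruning]\label{lm:prune}
After line~\ref{ln:thin} of Algorithm~\ref{alg:outer}, the list has size at most $(4/\eta^2)^{C_1}$. Suppose further that the round begins with some $\vc\in\cL$ within distance $\theta$ of $\vu$, and that line~\ref{ln:finish} does not halt. Then
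\begin{equation}\label{eq:thin}
\nu\big(A\cap\{|\vu\cdot\x|\le25g\theta\}\big)>\eta,
\end{equation}
and after line~\ref{ln:thin} the list has a vector within distance $g^5\theta$ of $\vu$.
\end{lemma}

\begin{proof}
Every vector $\vc$ that survives line~\ref{ln:filter} has $\nu_A(|\vc\cdot\x|\le26g\theta)\ge1/(4g)$. For large $C_0$ we have $g^4\theta\ge C_1\cdot26g\theta\cdot(4g)^2$. Lemma~\ref{lm:pack} and $g\le1/\eta$ then give the size bound.

For~\eqref{eq:thin}, let $\w^\circ=\vu+\theta\va$, which is within distance $\theta$ of $\vc+\theta\va$. Consider a point with $\w^\circ\cdot\x>-\theta$, $\vu\cdot\x<0$ and $\va\cdot\x\le24g$. It satisfies
\[
0<|\vu\cdot\x|<\theta(\va\cdot\x+1)\le25g\theta,
\]
so it belongs to the set in~\eqref{eq:thin}. The points with $\vu\cdot\x\ge0$ or $\va\cdot\x>24g$ have total mass at most $4\eta$. If~\eqref{eq:thin} failed, we would have $\nu(\w^\circ\cdot\x>-\theta)\le5\eta$, and line~\ref{ln:finish} would halt by Lemma~\ref{lm:finish}.

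Since $\nu(A)\le g\eta$, inequality~\eqref{eq:thin} gives $\nu_A(|\vu\cdot\x|\le25g\theta)\ge1/g$. By Lemma~\ref{lm:net}, line~\ref{ln:refine} creates a vector $\vc'$ with $\|\vc'-\vu\|\le\theta$ and $\|\vc'-\vu\|_{Q_A}\le\theta$. By~\eqref{eq:wide} and Markov's inequality,
\[
\nu_A\big(|(\vc'-\vu)\cdot\x|>g\theta\big)\le\frac{2B^2}{g^2}\le\frac1{4g}.
\]
Thus $\nu_A(|\vc'\cdot\x|\le26g\theta)\ge3/(4g)$, and $\vc'$ survives line~\ref{ln:filter}. Line~\ref{ln:thin} keeps a vector within $g^4\theta$ of $\vc'$, and hence within $g^5\theta$ of $\vu$.
\end{proof}

Pruning loses a factor $g^5$ in distance, and shrinking gains a factor $g^{1/8}$. Both are powers of the same $g$. A fixed number of shrinking steps therefore recovers the loss, however poor the current anchor is.

\begin{lemma}\label{lm:fixed}
With probability at least $0.9$, Algorithm~\ref{alg:outer} runs in time $\poly(d/\eta)$ and, if $\opt\le\eta$, outputs a vector with error at most $(g_0+1)\eta$.
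\end{lemma}

\begin{proof}
Each new phase halves $g$, and a phase with $g\le g_0$ halts at once. So there are $O(L)$ phases, each with $O(L)$ rounds. By Lemma~\ref{lm:prune}, line~\ref{ln:thin} always reduces the list to size at most $(4/\eta^2)^{C_1}$. Before that line is next reached, the list is expanded $41$ times by \textsc{Shrink} and once by line~\ref{ln:refine}. Each expansion multiplies its size by $\poly(1/\eta,\ln(1/\delta_0))$. This bounds the running time, and it gives the number of calls assumed in Section~\ref{sec:model}.

Now let $\opt\le\eta$. Suppose that some phase completes all its rounds without halting or starting a new phase. We claim that each of its rounds begins with a list vector within distance $\theta$ of $\vu$. This holds in the first round, since $\|\vu\|=1$. If it holds in some round, Lemma~\ref{lm:prune} gives a vector within $g^5\theta$ after line~\ref{ln:thin}. Applying Lemma~\ref{lm:shrink} $41$ times gives a vector within $g^{5-41/8}\theta\le\theta/2$, which proves the claim.

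In the last round, $\theta\le\eta^2/(50U_0)$. By (F2), $\mu(|\vu\cdot\x|\le25g\theta)\le50U_0g\theta\le\eta$. This contradicts~\eqref{eq:thin}. So the algorithm halts, and the stopping rule bounds the error of its output.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lm:cert}, $g_0=O(1)$ in the Gaussian case and $g_0=O(L^{16})$ in the log-concave case. The theorem follows from Lemma~\ref{lm:fixed} and the search over $\eta$ in Appendix~\ref{app:init}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dominated}]
Let $\varphi_k$ be the standard Gaussian density on $\R^k$. For each example, draw $r$ uniformly from $[1-\frac1{2d},1]$, and form $\z=(r\x,r)\in\R^{d+1}$. On this interval $r^{-d}\le2$ and $\varphi_1(r)\ge1/5$. So the density of $\z$ at $(\vv,r)$ is at most
\[
2d\,r^{-d}M\varphi_d(\vv/r)\le4dM\varphi_d(\vv)\le20dM\varphi_{d+1}(\vv,r).
\]
By symmetry of the Gaussian, $-y\z$ has density at most $40dM\varphi_{d+1}$. Let $\nu$ be the law of $-y\z$ divided by $40dM$. We simulate its oracle by returning $-y\z$ with probability $1/(40dM)$.

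For $(\w,b)\ne\bm0$, the halfspace $\mathrm{sign}(\w\cdot\x+b)$ errs exactly when $(\w,b)\cdot(-y\z)\ge0$, up to a null event. Its misclassification error is therefore $40dM\cdot\err((\w,b))$. Apply item~1 of Theorem~\ref{thm:main} with accuracy $\eps/(40dM)$.
\end{proof}

\section{Discussion}\label{sec:discussion}

We close with some remarks on the scope of the results.

\paragraph{Size of the Constants.}
The approximation factor and the degree of the polynomial are very large, and we have not tried to reduce them. By~\cite{HJ26}, the factor cannot be $1$ under their cryptographic assumption. We do not know whether every fixed factor above $1$ can be achieved by a halfspace in polynomial time.

\paragraph{Beyond the Gaussian Distribution.}
Item~1 of Theorem~\ref{thm:main} extends to every spherically symmetric marginal with no mass at the origin, such as the uniform distribution on a ball or a sphere. Replacing the length of each example by the length of an independent Gaussian vector makes the marginal Gaussian and leaves every error unchanged. For log-concave marginals, the logarithmic loss comes entirely from the value of $B$ in Lemma~\ref{lm:cert}. We leave open whether that loss is necessary in polynomial time.

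\paragraph{Selectors of Other Sizes.}
Our selectors pass through the origin, as in~\cite{HJ25a}. Corollary~\ref{cor:dominated} handles affine halfspaces, but it places no constraint on the mass they select. Prescribing a small mass $\alpha$ is a different problem, which we do not address. Already for reliable learning, statistical query algorithms then need complexity $d^{\Omega(\log(1/\alpha))}$~\cite{DRZ24}.

\appendix

\section{Missing Proofs Related to Certificates}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lm:cert}, Gaussian case]
Draw $\x_1,\dots,\x_N$ from $\sigma$, with $N=\poly(d/\eta)$. We may assume that the empirical means of $|\vv\cdot\x|$ and $(\vv\cdot\x)^2$ are within $0.01$ of their expectations for all unit $\vv$.

A \emph{pseudo-expectation} is a linear functional $\pE$ on polynomials of degree at most $4$ in $\z\in\R^d$, with $\pE1=1$ and $\pE q^2\ge0$ for every $q$ of degree at most $2$. We look for pseudo-expectations $\pE_1,\dots,\pE_N$ such that
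\[
\frac1N\sum_i\pE_i\|\x_i-\z\|^2\le9L,\qquad\Big|\frac1N\sum_i\pE_i\z^\alpha-\E_\gamma\z^\alpha\Big|\le\frac1{100d^2}\quad\text{for all monomials with }|\alpha|\le4.
\]
This is a semidefinite program of polynomial size with a bounded feasible region.

Since $\sigma\le\gamma/\eta$, we have $\mathrm{KL}(\sigma\|\gamma)\le L$. By (F3), the points $\x_i$ can be coupled with i.i.d.\ Gaussian points $\z_i$ so that $\E\|\x_i-\z_i\|^2\le2L$. Let $\pE_i$ be evaluation at $\z_i$. By the inequalities of Markov and Chebyshev, with probability at least $1/2$ this choice satisfies the constraints with the smaller right-hand sides $8L$ and $1/(200d^2)$. Mixing in an inverse-polynomial multiple of $\E_\gamma$ makes it strictly feasible, so a solution can be found in polynomial time. We repeat with fresh samples until we find one.

Given a solution, let
\[
Q_0=\frac1N\sum_i\pE_i(\x_i-\z)(\x_i-\z)^\top,\qquad Q=4Q_0.
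\]
Then $Q\succeq0$ and $\tr\,Q\le36L$. For all real $s$ and $\beta$,
\[
s^2\le2(s-\beta)^2+2\beta^2\qquad\text{and}\qquad\beta^2\le\beta^4/9+(s-\beta)^2+6|s|.
\]
The second inequality is clear when $|\beta|\ge3$. When $|\beta|\le3$, it follows from $(s-\beta)^2\ge\beta^2-6|s|$.

Fix a unit vector $\vv$, and substitute $s=\vv\cdot\x_i$ and $\beta=\vv\cdot\z$. For fixed $s$, each inequality states that a univariate polynomial of degree at most $4$ is nonnegative. Such a polynomial is a sum of squares, so $\pE_i$ preserves both inequalities. Since $\|\vv\|_1^4\le d^2$, the averages of $\pE_i\beta^2$ and $\pE_i\beta^4$ are within $0.01$ of $1$ and $3$. Write $q=\vv^\top Q_0\vv$ and $e=\E_\sigma|\vv\cdot\x|$. Averaging over $i$ gives
\[
\E_\sigma(\vv\cdot\x)^2\le2q+2.03\qquad\text{and}\qquad0.99\le3.01/9+q+6(e+0.01).
\]
The first inequality implies~\eqref{eq:wide} with $B=12$. The second gives $1/2\le q+6e\le q+1/4+36e^2$. Hence $1\le4q+144e^2$, which is~\eqref{eq:narrow}.
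\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:cert}, log-concave case]
Let $\kappa=1/(16\pi e^3U_0^2)$. By (F1), $\sigma(|\vv\cdot\x|>s)\le e^{L-s}$ for unit $\vv$. Integrating this bound gives, for an absolute constant $C_3$,
\begin{equation}\label{eq:tails}
\E_\sigma(\vv\cdot\x)^2\le C_3L^2\qquad\text{and}\qquad\E_\sigma(\vv\cdot\x)^2\le C_3L\,\E_\sigma|\vv\cdot\x|+\kappa/2.
\end{equation}
For the second inequality, split the expectation at $|\vv\cdot\x|=C_3L$. The first inequality gives~\eqref{eq:wide} with $B=O(L)$.

Let $\hat\Sigma$ be an empirical second-moment matrix within $\kappa$ of $\E_\sigma\x\x^\top$ in operator norm. Let $P$ be the projection onto its eigenvectors with eigenvalue at most $3\kappa$, let $k$ be the rank of $P$, and set $Q=3P$. We have $\E_\sigma\|P\x\|^2\le4\kappa k$. For $k\geq1$, Markov's inequality, (F2) and the volume of a $k$-dimensional ball give
\[
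\eta/2\le\mu\big(\|P\x\|^2\le8\kappa k\big)\le U_0^k(16\pi e\kappa)^{k/2}=e^{-k}.
\]
So $k\le L$ and $\tr\,Q\le\Lambda$.

It remains to check~\eqref{eq:narrow} for unit $\vv$. If $\vv^\top P\vv\ge1/3$, it holds trivially. Otherwise $\E_\sigma(\vv\cdot\x)^2\ge3\kappa\cdot\frac23-\kappa=\kappa$. Then~\eqref{eq:tails} gives $\E_\sigma|\vv\cdot\x|\ge\kappa/(2C_3L)$, and~\eqref{eq:narrow} holds with $B=O(L)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:net}]
Work in an eigenbasis of $Q$. At most $128\Lambda$ eigenvalues are at least $1/128$, and we call their coordinates large. Let $h=(128\Lambda)^{-1/2}$. Let $\cN(Q)$ consist of all vectors $h\bm k$, where $\bm k$ is an integer vector supported on the large coordinates and $\|\bm k\|_1\le128\Lambda$. There are $e^{O(\Lambda)}$ such vectors.

Given $\|\vv\|\le1$, round its large coordinates toward zero to multiples of $h$, and set the others to zero. The result $\vn=h\bm k$ has $\|\bm k\|_1\le\|\bm k\|^2\le128\Lambda$, so it lies in $\cN(Q)$. Also $\|\vv-\vn\|\le\|\vv\|\le1$, and
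\[
\|\vv-\vn\|_Q^2\le h^2\,\tr\,Q+\frac1{128}\le\frac1{64}.\qedhere
\]
\end{proof}

\section{Initialization Step}\label{app:init}

Algorithm~\ref{alg:outer} needs a value $\eta\ge\opt$, which we find by trying powers of two. Write $g_0(\eta)$ for the value of $g_0$ at $\eta$. Let $J\ge1$ be the least integer with $(g_0(2^{-J})+1)2^{-J}\le\eps/2$, so that $2^J=\poly(1/\eps)$.

For each $\eta\in\{2^{-1},\dots,2^{-J}\}$, run Algorithm~\ref{alg:outer} independently $\lceil\ln(2/\delta)\rceil$ times. Abort any run that exceeds the time bound of Lemma~\ref{lm:fixed}. Estimate the errors of all outputs within $\eps/4$, with total failure probability $\delta/2$. Return the output with the smallest estimate, scaled to unit length.

For $\w\ne\bm0$ we have $\err(\w)+\err(-\w)\le1$, so $\opt\le1/2$. Consider the smallest $\eta$ in the grid with $\eta\ge\opt$. By Lemma~\ref{lm:fixed}, with probability at least $1-\delta/2$ one of its runs outputs a vector with error at most $(g_0(\eta)+1)\eta$. If $\eta=2^{-J}$, this is at most $\eps/2$. Otherwise $\opt\le\eta<2\,\opt$, and the error is $O(\opt)$ in the Gaussian case and $O(\opt\cdot\ln^{16}(e/\opt))$ in the log-concave case. The final selection adds at most $\eps/2$, which completes the proof of Theorem~\ref{thm:main}.

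\end{document}
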